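# Feedback Beats the Kesten–Stigum Bound: The Sharp Weak Recovery Threshold in the Adaptive Dynamic Binary Censored Block Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the dynamic binary censored block model when the observer chooses the pairs to measure after seeing earlier snapshots. Each node may take part in at most $d$ measurements per snapshot, and no labels are revealed. Let $\lambda$ be the correlation between an unerased measurement and the truth. For first-order Markov labels with persistence above $1/2$, and more generally for ferromagnetic memory of any order with autocorrelation $R$, weak recovery within a bounded number of snapshots is possible if and only if $\frac{d\lambda}{1+\lambda}\sum_r R(r)>1$. A selection step followed by semidefinite programming attains the threshold in polynomial time. For Markov labels, every design without feedback obeys the Kesten–Stigum bound, in which $\lambda$ and $R$ are squared. The size of the gain is also bounded. For Markov labels with flip probability $\varepsilon$, no erasures, and $C_0\varepsilon\le\lambda\le\sqrt\varepsilon$, the best asymptotic overlap lies between $\exp(-C\varepsilon/\lambda^2)$ and $C\exp(-c\varepsilon/(d\lambda^2))$, with absolute constants. For static labels with $d$ measurements per node in total, the adaptive threshold is $(d-1)\lambda=1$.**

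***Index Terms*—Community detection, dynamic censored block model, feedback, Kesten–Stigum bound, semidefinite programming**

## I. Introduction

Community detection infers hidden node labels from noisy pairwise relations [1]. In sensor networks, surveys and crowdsourcing, these relations are often collected by an observer who decides which pairs to compare, while the labels continue to change.

In the censored block model (CBM), a measured pair reports the product of its two labels through a noisy channel. On a static random graph, the exact recovery threshold is attained by semidefinite programming (SDP) [2], [3]. At bounded degree one can only hope for weak recovery, meaning an estimate that correlates with the truth. Its threshold is the Kesten–Stigum bound [4], [5].

Zahedi Moghaddam, Esmaeili and Nosratinia [6] studied a dynamic CBM whose labels have memory of order $\tau$. They gave exact recovery conditions for the current labels given the earlier ones. For sparse dynamic block models, Ghasemian *et al.* [7] predicted a space-time Kesten–Stigum threshold; see also [8], [9]. Information percolation [10], [11] extends bounds of this kind to every measurement graph fixed in advance.

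In a dynamic network, however, past snapshots can also guide the next measurements. Adaptive sampling has been studied for static communities, with the goals of vanishing error [12], low regret [13] and exact recovery [14]. To our knowledge, the weak recovery threshold of adaptive designs under a per-node budget has not been determined, even for static labels. The budget must be per node, since a total budget can simply be spent on a small fraction of the nodes.

This paper determines that threshold for Markov labels, for ferromagnetic memory of any order, and for static labels. It is the critical point of a *ferromagnetic* Ising model. Feedback lets the observer find the rare groups whose measurements are unusually consistent and then connect these groups to each other, as in post-selected fault-tolerant computation [15]. The matching converse extends Fisher's bound [16] to labels with memory. The paper also shows that, for slowly drifting Markov labels, feedback replaces the Kesten–Stigum transition by an overlap that is positive but exponentially small in the inverse signal-to-noise ratio. The upper bound on this overlap holds for every adaptive design.

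Section II gives the model. Section III treats first-order Markov labels, and Section IV treats longer memory and static labels. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

There are $n$ nodes with labels $g_i(t)\in\{-1,+1\}$. The trajectories $g_1(\cdot),\dots,g_n(\cdot)$ are independent copies of a stationary process that is symmetric under a global change of sign.

At each time $t=1,2,\dots$ the observer chooses a graph of maximum degree at most $d$. Each edge $e=\{i,j\}$ returns

$$
Y_e=\begin{cases} g_i(t)g_j(t) & \text{with probability } p(1-\xi),\\ -g_i(t)g_j(t) & \text{with probability } p\xi,\\ 0 & \text{with probability } 1-p,\end{cases}
$$

with independent noise in each measurement. The parameters $d$, $p\in(0,1]$, $\xi\in[0,1/2)$ and the label law are known and do not depend on $n$. Define

$$
\lambda\triangleq 1-2\xi,\qquad \kappa\triangleq\frac{d\lambda}{1+\lambda}.
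$$

A *strategy* chooses each graph from the earlier outcomes and private randomness. After snapshot $t$ it outputs $\hat{\boldsymbol g}(t)\in\{\pm1\}^n$. It has *no feedback* if its graphs do not depend on the outcomes. Its overlap is

$$
\mathsf O(t)\triangleq\frac1n\,\mathbb E\big|\hat{\boldsymbol g}(t)^T\boldsymbol g(t)\big|.
$$

*Weak recovery* is possible if $\liminf_{n\to\infty}\mathsf O(t)>0$ for some fixed $t$ and some sequence of strategies.

Our achievability results use simple graphs. Our converses also allow repeated edges, and those for adaptive strategies allow the edges of one snapshot to be chosen sequentially.

The observer's choices depend on the labels only through the outcomes. Hence, for every strategy, the posterior is

$$
\mathbb P(\boldsymbol g\mid\text{record})\ \propto\ \mathbb P(\boldsymbol g)\prod_e(1+\lambda Y_e\sigma_e), \tag{1}
$$

where $\sigma_e$ is the product of the two labels measured by $e$.

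## III. Feedback under First-Order Markov Labels

Let each label persist with probability $\eta\in(1/2,1)$. Put $\varepsilon\triangleq1-\eta$ and $\theta\triangleq1-2\varepsilon$. The following theorems give the achievability and the converse.

**Theorem 1.** *If*

$$
\frac{d\lambda}{1+\lambda}\cdot\frac{1+\theta}{1-\theta}>1, \tag{2}
$$

*then there are $c>0$, $t_0$ and a polynomial-time strategy with $\mathsf O(t)\ge c$ for all $t\ge t_0$ and all large $n$.*

*Proof.* See Section V-A. □

**Theorem 2.** *If* (2) *fails, then every strategy has $\mathsf O(t)\le C_t/\sqrt n$, where $C_t$ does not depend on $n$. If the left side of* (2) *is strictly less than one, then $C_t$ is bounded in $t$.*

*Proof.* See Section V-B. □

Thus (2) is necessary and sufficient for weak recovery, whatever the value of $p$. For comparison, the following is a consequence of [10], [11].

**Proposition 1.** *Weak recovery without feedback requires*

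$$
\frac{dp\lambda^2}{1+p\lambda^2}\cdot\frac{1+\theta^2}{1-\theta^2}>1. \tag{3}
$$

*Proof.* See Section V-B. □

For example, take $d=p=1$ and $\xi=0.45$. Without feedback, weak recovery is impossible once $\varepsilon\ge0.005$. With feedback it is possible exactly when $\varepsilon<1/12$.

The next two theorems bound the overlap between the two thresholds. In them, $c$, $C$ and $C_0$ are positive absolute constants.

**Theorem 3.** *Let $p=1$ and $C_0\varepsilon\le\lambda\le\sqrt\varepsilon$. There are $t_0$ and a polynomial-time strategy, using graphs of maximum degree one, such that*

$$
\liminf_{n\to\infty}\ \inf_{t\ge t_0}\mathsf O(t)\ge\exp\Big(-\frac{C\varepsilon}{\lambda^2}\Big).
$$

*Proof.* See Section V-C. □

**Theorem 4.** *For all $d,p,\xi,\eta$ and every sequence of strategies,*

$$
\limsup_{n\to\infty}\ \sup_{t}\mathsf O(t)\le C\exp\Big(-\frac{c\,\varepsilon}{d\lambda^2}\Big).
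$$

*Proof.* See Section V-D. □

To interpret these bounds, let $d=p=1$ and let $\lambda,\varepsilon\to0$ with $s=\lambda^2/\varepsilon$ fixed. Without feedback, (3) rules out weak recovery for $s\le2$. With feedback, the overlap stays bounded away from zero for every $s\in(0,1]$, and it is $e^{-\Theta(1/s)}$ for small $s$.

## IV. Generalization to Longer Temporal Dependency

Fix couplings $J_1>0$ and $J_2,J_3,\dots\ge0$. The *ferromagnetic label process* is the weak limit, as $N\to\infty$, of the laws on $\{\pm1\}^{\{-N,\dots,N\}}$ proportional to

$$
\exp\Big(\sum_{u<v}J_{v-u}\,g(u)g(v)\Big).
$$

By Griffiths' inequalities the limit exists and is stationary. If $J_r=0$ for $r>\tau$, it is a Markov chain of order $\tau$. Section III is the case $\tau=1$ with $\tanh J_1=\theta$. Define

$$
R(r)\triangleq\mathbb E[g(0)g(r)],\qquad \chi\triangleq\sum_{r\in\mathbb Z}R(r),\qquad \chi_t\triangleq\max_{1\le u\le t}\sum_{v=1}^tR(u-v).
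$$

The value $\chi=\infty$ is allowed. Since $R(r)\ge(\tanh J_1)^{|r|}>0$, we have $\chi_t<\chi$.

**Theorem 5.** *Consider any ferromagnetic label process.*

*(a) If $\kappa\chi>1$, the conclusion of Theorem 1 holds.*

*(b) If $\kappa\chi\le1$, then every strategy satisfies, for all $n$ and $t$,*

$$
\mathsf O(t)^2\le\frac{\chi_t}{n(1-\kappa\chi_t)}.
$$

*Proof.* See Sections V-A and V-B. □

For Markov labels $\chi=(1+\theta)/(1-\theta)$, so Theorems 1 and 2 are special cases.

### A. Example: static labels

Suppose that the labels are independent fair signs that never change, and that each node may take part in $d$ measurements in total.

**Theorem 6.** *If $(d-1)\lambda>1$, weak recovery is possible in polynomial time, with two rounds of measurements and no pair measured twice. If $(d-1)\lambda<1$, every adaptive strategy has overlap $O(n^{-1/2})$.*

*Proof.* See Section V-E. □

## V. Proofs

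A *ferromagnet* is a law on finitely many signs with weight $\prod_e(1+\rho_e\sigma_e)$, where $\rho_e\in[0,1]$ and $\sigma_e=\sigma_u\sigma_v$ for $e=\{u,v\}$. Write $\langle\cdot\rangle$ for its expectation, $\sigma_A=\prod_{u\in A}\sigma_u$, and $G_{uv}=\langle\sigma_u\sigma_v\rangle$. We use three classical facts.

- **(G)** We have $\langle\sigma_A\rangle\ge0$ and $\langle\sigma_A\sigma_B\rangle\ge\langle\sigma_A\rangle\langle\sigma_B\rangle$. Replacing each $\rho_e$ by any $\rho'_e\in[-\rho_e,\rho_e]$ gives $|\langle\sigma_A\rangle'|\le\langle\sigma_A\rangle$. These are the Griffiths–Ginibre inequalities [17].
- **(L)** We have $\langle\sigma_u\sigma_v\sigma_a\sigma_b\rangle\le G_{uv}G_{ab}+G_{ua}G_{vb}+G_{ub}G_{va}$. This is Lebowitz's inequality [18].
- **(P)** $G_{uv}$ is at least the probability that $u$ and $v$ are connected when each edge is independently open with probability $\rho_e$. This is the random-cluster comparison inequality [19, Ch. 3].

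Facts (G) and (L) pass to the limit that defines the label process.

In the achievability proofs we assume $\lambda<1$, since the observer can add a little noise. Nodes that are not selected receive independent fair guesses. By Jensen's inequality, these guesses do not reduce the expected absolute overlap contributed by the selected nodes.

### A. Proof of Theorems 1 and 5(a)

The first lemma aligns groups of nodes, each of which already has a majority label. Its SDP comparison follows the approach of [20].

**Lemma 1.** *For $\mu\in(0,1]$ put $\delta=\mu^2/26$. There is a constant $C_\mu$ with the following property. Suppose that $K$ disjoint sets of $k$ nodes have been selected and are available for the next $w$ snapshots. Let $M_a$ be the average label of set $a$ at the last of these snapshots. Conditionally on the selection, assume that:*

1. *$\mathbb E M_a^2\ge\mu$ for every $a$;*
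2. *at each of the $w$ times, each selected label differs from its value at the last time with probability at most $\delta$.*

*If $k\min\{1,wp^2\lambda^2\}\ge C_\mu$ and $K$ is large, then one matching per snapshot and one SDP produce $\boldsymbol x\in\{\pm1\}^K$ with $\mathbb E|\boldsymbol x^T\boldsymbol M|\ge\mu^2K/2$.*

*Proof.* Take a $D$-regular graph on $[K]$ whose nontrivial adjacency eigenvalues are at most $\delta D$ in absolute value. For a large even constant $D$, such a graph can be built in polynomial time for all large $K$ [21]. Let $\boldsymbol A$ be its adjacency matrix.

From each set draw $D$ disjoint, uniformly random, ordered samples of size $r=\lfloor k/D\rfloor$, one for each incident edge. For each edge $ab$, match the two samples and measure this matching in all $w$ snapshots. Let $B_{ab}$ be the average outcome divided by $p\lambda$, and put $B_{ab}=0$ on non-edges.

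Given the labels, the average product of the matched labels at the last time has mean $M_aM_b$ and variance $O(1/r)$. Label changes add at most $4\delta$ to the expected absolute error. The channel adds noise of variance at most $1/(rwp^2\lambda^2)$. For large $C_\mu$, therefore, $\mathbb E|B_{ab}-M_aM_b|\le5\delta$ on every edge. It follows that

$$
\frac{\boldsymbol B}{D}=\frac{\boldsymbol M\boldsymbol M^T}{K}+\boldsymbol E_1+\boldsymbol E_2,\qquad \|\boldsymbol E_1\|\le\delta,\qquad \mathbb E\sum_{a,b}|(\boldsymbol E_2)_{ab}|\le5\delta K,
$$

where $\boldsymbol E_1=\operatorname{diag}(\boldsymbol M)(\boldsymbol A/D-\boldsymbol 1\boldsymbol 1^T/K)\operatorname{diag}(\boldsymbol M)$.

Let $\hat{\boldsymbol Z}$ maximize $\operatorname{tr}(\boldsymbol B\boldsymbol Z)/D$, to within $\delta K$, subject to $\boldsymbol Z\succeq0$ and $Z_{aa}=1$. Every feasible $\boldsymbol Z$ has trace $K$ and entries in $[-1,1]$. Comparing $\hat{\boldsymbol Z}$ with the rank-one matrix formed by the signs of $\boldsymbol M$, and using $\mathbb E|M_a|\ge\mu$, gives

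$$
\frac{\mathbb E\,\boldsymbol M^T\hat{\boldsymbol Z}\boldsymbol M}{K}\ge\frac{\mathbb E\|\boldsymbol M\|_1^2}{K}-13\delta K\ge\frac{\mu^2K}{2}.
$$

Finally, choose a uniform index $a$ and draw signs $x_b$ with means $\hat Z_{ab}$. Then

$$
\mathbb E|\boldsymbol x^T\boldsymbol M|\ge\frac{\mathbb E\|\hat{\boldsymbol Z}\boldsymbol M\|_1}{K}\ge\frac{\mathbb E\,\boldsymbol M^T\hat{\boldsymbol Z}\boldsymbol M}{K}.\qquad\square
$$

We now produce the required sets. A *group* consists of $d+1$ cells of $k$ nodes each. At each of the times $1,\dots,T$, join every two cells by an independent uniform perfect matching. Each snapshot is then simple and $d$-regular. Let $\mathcal E$ be the event that all outcomes in the group equal $+1$. Let $M_a(u)$ be the average label of cell $a$ at time $u$.

Conditioning on $\mathcal E$ produces an annealed Ising model, as studied in the static case in [22].

**Lemma 2.** *Let $\Lambda$ be the largest eigenvalue of $(R(u-v))_{u,v\le T}$. If $\kappa\Lambda>1$, there is $c>0$ such that, for all large $k$,*

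$$
\mathbb P\Big(\max_{a,\,u\le T}|M_a(u)|<c\ \Big|\ \mathcal E\Big)\le e^{-ck}.
$$

*Proof.* Given the labels and the matchings, the probability of $\mathcal E$ is a constant times $\Pi=\prod_e(1+\lambda\sigma_e)$.

Let $P_\lambda$ be the law of $k$ independent pairs of fair signs with correlation $\lambda$. For two cells with averages $x,y$, averaging the factors of one matching over that matching gives

$$
\frac{P_\lambda(\text{the averages are }x,y)}{P_0(\text{the averages are }x,y)}. \tag{4}
$$

Indeed, the product is the likelihood ratio of $P_\lambda$ to $P_0$, and under $P_0$ the pairing is uniform given the averages.

Let $I$ be the Cramér rate function of a fair sign, and let $I_\lambda$ be that of a correlated pair. By the method of types, (4) is at most $(k+1)^2e^{k(I(x)+I(y))}$. Hence

$$
\mathbb E\big[\Pi;\ \max|M_a(u)|<c\big]\le\exp\big(kTd(d+1)I(c)+o(k)\big). \tag{5}
$$

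For small $x=y$, the exponential rate of (4) is

$$
2I(x)-I_\lambda(x,x)=x^2-\frac{x^2}{1+\lambda}+O(|x|^3)=\frac{\lambda x^2}{1+\lambda}+O(|x|^3).
$$

Let $\pi$ be the law of one trajectory on $[T]$, and let $\boldsymbol v$ be a unit eigenvector for $\Lambda$. For small $z>0$ put $\pi_z(g)=\pi(g)(1+z\,\boldsymbol v^Tg)$. This law has mean $z\Lambda\boldsymbol v$, and its relative entropy with respect to $\pi$ is $z^2\Lambda/2+O(z^3)$.

Restrict the expectation of $\Pi$ to the event that all cells have one common empirical distribution, chosen within $O(1/k)$ of $\pi_z$. This gives $\mathbb E\Pi\ge e^{k\Delta-o(k)}$, where

$$
\Delta=\binom{d+1}{2}\frac{\lambda z^2\Lambda^2}{1+\lambda}-(d+1)\frac{z^2\Lambda}{2}+O(z^3)=\frac{(d+1)z^2\Lambda}{2}(\kappa\Lambda-1)+O(z^3).
$$

Fix $z$ so that $\Delta>0$. Then choose $c<\Delta/4$ with $Td(d+1)I(c)<\Delta/2$, and divide (5) by $\mathbb E\Pi$. □

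Assume $\kappa\chi>1$. Since $\Lambda\ge T^{-1}\sum_{u,v\le T}R(u-v)\to\chi$, we can fix $T$ with $\kappa\Lambda>1$. By Lemma 2 and the symmetry of the cells, for all large $k$ there is $u\le T$ with

$$
\mathbb E[M_1(u)^2\mid\mathcal E]\ge\frac{c^2}{2T(d+1)}.
$$

Given $\mathcal E$ and the matchings, the labels form a ferromagnet. Applying (G) to the pairs $g_i(T+1)g_i(u)$, $g_i(u)g_j(u)$ and $g_j(u)g_j(T+1)$ yields

$$
\langle g_i(T+1)g_j(T+1)\rangle\ge R(T+1-u)^2\,\langle g_i(u)g_j(u)\rangle.
$$

Thus $\mathbb E[M_1(T+1)^2\mid\mathcal E]\ge\mu$ for some $\mu>0$ that does not depend on $k$.

Fix $k$ large enough for Lemma 1 with $w=1$. Split the nodes into groups, run $T$ snapshots, and select the first cell of every group in which $\mathcal E$ occurs. The groups are independent and $\mathbb P(\mathcal E)$ is a positive constant, so $\Theta(n)$ cells are selected with probability $1-o(1)$. Applying Lemma 1 in snapshot $T+1$ gives an overlap bounded away from zero.

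To cover every $t\ge T+1$, divide the nodes into $T+1$ cohorts that repeat this cycle with staggered starts. Each cycle ignores the earlier ones, so by stationarity the same analysis applies to it. □

### B. Proof of Theorems 2 and 5(b), and of Proposition 1

**Lemma 3.** *Start from a symmetric nonnegative matrix $\boldsymbol G$ with unit diagonal and row sums at most $X$. Process the edges of a multigraph of maximum degree $d$ one at a time. Suppose that processing $\{a,b\}$ produces another symmetric nonnegative matrix with unit diagonal, satisfying*

$$
G'_{uv}\le G_{uv}+\rho\,(G_{ua}G_{vb}+G_{ub}G_{va}). \tag{6}
$$

*Put $q=\rho/(1+\rho)$. If $dqX<1$, the final row sums are at most $X/(1-dqX)$.*

*Proof.* Start with $\boldsymbol h=\boldsymbol 1/X$. When $\{a,b\}$ is processed, subtract $q$ from $h_a$ and $h_b$ to obtain $\boldsymbol h'$. All entries remain at least $1/X-dq>0$.

We show that the inequality $\boldsymbol G\boldsymbol h\le\boldsymbol 1$ is preserved. It implies $(\boldsymbol G\boldsymbol h')_u\le1-q(G_{ua}+G_{ub})$. In particular, $(\boldsymbol G\boldsymbol h')_a$ and $(\boldsymbol G\boldsymbol h')_b$ are at most $1-q$. Since $\boldsymbol h'\ge0$, (6) gives

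$$
(\boldsymbol G'\boldsymbol h')_u\le1+\big(\rho(1-q)-q\big)(G_{ua}+G_{ub})=1.
$$

At the end, $(1/X-dq)\,\boldsymbol G\boldsymbol 1\le\boldsymbol 1$. □

Fix any record of $t$ snapshots. By (1) and (G), the posterior correlations on $[n]\times[t]$ are bounded in absolute value by those obtained when every outcome is $+1$.

Build the latter measure from the prior, whose correlation matrix has row sums at most $\chi_t$, by adding one measured edge at a time. Adding $\{a,b\}$ gives

$$
G'_{uv}=\frac{G_{uv}+\lambda\langle\sigma_u\sigma_v\sigma_a\sigma_b\rangle}{1+\lambda G_{ab}}.
$$

By (L), this satisfies (6) with $\rho=\lambda$. Lemma 3 now shows that, for every record and every $\boldsymbol x\in\{\pm1\}^n$,

$$
\mathbb E\big[(\boldsymbol x^T\boldsymbol g(t))^2\mid\text{record}\big]\le\frac{n\chi_t}{1-\kappa\chi_t}.
$$

This proves Theorem 5(b), and hence Theorem 2.

For Proposition 1 we use the following result of [10], [11]. Place independent fair signs on a fixed graph. Let each edge $e$ report its product with correlation $\lambda_e$, subject to erasure with probability $1-p_e$. Then $\mathbb E\big[\mathbb E[\sigma_u\sigma_v\mid Y]^2\big]$ is at most the probability that $u$ and $v$ are connected in percolation with edge probabilities $p_e\lambda_e^2$.

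The Markov prior arises from independent signs when temporal edges of correlation $\theta$ all report $+1$. These edges form a forest, so every other set of temporal reports is equivalent to this one by a change of signs. The result therefore applies with probability $\theta^2$ on temporal edges and $p\lambda^2$ on measured edges.

With temporal edges alone, the connection probabilities have row sums strictly below $(1+\theta^2)/(1-\theta^2)$. By the van den Berg–Kesten inequality [23], adding a measured edge satisfies (6) with $\rho=p\lambda^2$.

Suppose that (3) fails, and fix $t$. By Lemma 3, the posterior correlation matrix $\boldsymbol C$ of $\boldsymbol g(t)$ has $\mathbb E\|\boldsymbol C\|_F^2=O(n)$. Hence $\mathsf O(t)^2\le\mathbb E\|\boldsymbol C\|_F/n\to0$. □

### C. Proof of Theorem 3

Put $s=\lambda^2/\varepsilon$. For $C_0\ge1$, the assumptions give $\varepsilon\le C_0^{-2}$ and $\varepsilon\le s\le1$. We build sets of size about $1/s$ by repeated doubling, with a selection at every level.

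*1) The design.* Let $\mu=1/12$, take $\delta$ from Lemma 1, and put $w=\lfloor\delta/\varepsilon\rfloor$. Fix $j_0$ with $\sum_{j\ge j_0}2^{-j/8}\le1/4$. Choose $m$ with $C_1/s\le2^m<2C_1/s$. Here the absolute constant $C_1$ is large enough that $m\ge j_0$ and that $k=2^m$ meets the size condition of Lemma 1.

Let $A\ge1$ and $\gamma>0$ be absolute constants chosen below. For $0\le j<m$ define

$$
w_j=\Big\lceil\frac{\gamma2^{-j/4}}{\varepsilon}\Big\rceil,\qquad \rho_j=\frac{A2^{-3j/4}}{w_j},\qquad b_j=\frac{\rho_j}{\lambda},\qquad n_j=2^jw_j.
$$

The constant $C_0$ is chosen last. For large $C_0$ we have $\rho_j\le b_j\le A/(\gamma C_0)\le1/2$, and $\varepsilon m$ is as small as we wish. The total duration $W=\sum_jw_j$ is at most $7\gamma/\varepsilon+m$.

Initially each node is a group. At level $j$, pair the surviving groups of size $2^j$ in index order. Between the two groups of a pair, measure a fixed perfect matching for $w_j$ snapshots. Let $L=\prod_e(1+b_jY_e)$ over these $n_j$ outcomes. Keep the union as a new group with probability $\min\{1,L/H_j\}$, where

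$$
H_j=2^m\exp(4n_jb_j^2+n_jρ_j).
$$

Otherwise discard both groups.

*2) The survivors.* Write $\mathbb E_g$ for expectation given the labels. Then

$$
\mathbb E_gL=\prod_e(1+\rho_j\sigma_e)\in\big[e^{-2n_j\rho_j},e^{n_j\rho_j}\big],\qquad \mathbb E_gL^2\le(\mathbb E_gL)^2e^{4n_jb_j^2}.
$$

Since $x-x^2\le\min\{1,x\}\le x$ for $x\ge0$, the acceptance probability given the labels lies between $(1-2^{-m})\mathbb E_gL/H_j$ and $\mathbb E_gL/H_j$.

Moreover, $n_jb_j^2\le A^22^{-j/4}/(\gamma s)$ and $n_j\rho_j=A2^{j/4}$. By the law of large numbers, the limiting fraction of nodes that survive all levels is at least

$$
\prod_{j<m}\frac{e^{-2n_j\rho_j}}{2H_j}=\exp\big(-O(1/s+2^{m/4}+m^2)\big)=e^{-O(1/s)}. \tag{7}
$$

Let $Q$ be the ferromagnet obtained by multiplying the prior of a final group by $1+\rho_j\sigma_e$ for each of its level-$j$ measurements, for all $j$. The group has passed $2^m-1$ tests, and $(1-2^{-m})^{2^m-1}\ge1/e$. Conditionally on all acceptance decisions, its label law is therefore at least $Q/e$ pointwise.

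*3) The survivors have a majority label.* Apply (P) to $Q$, opening temporal edges with probability $\theta$ and level-$j$ edges with probability $\rho_j$. Call a node *steady* if all its temporal edges during the $W$ snapshots are open. This has probability at least $1-2\varepsilon W$.

In a group of size $2^j$, join two steady nodes if they share an open measurement edge. Let $y_j$ be the fraction of the group in the largest resulting component.

At level $j$, a matched pair shares an open edge with probability

$$
\pi_j\ge1-\exp(-A2^{-3j/4})\ge\tfrac12\,2^{-3j/4}.
$$

Suppose that the two halves have largest components of fractions $y$ and $y'$, and that the matching is uniformly random. The probability that no open edge joins these components is at most

$$
(1-\pi_jy')^{2^jy}\le\exp(-2^{j/4}yy'/2),
$$

by Hoeffding's comparison of sampling without and with replacement.

If the components are joined, then $y_{j+1}\ge(y+y')/2$. Otherwise this bound falls by at most $z/2$, where $z=\min\{y,y'\}$. Since $z\exp(-2^{j/4}z^2/2)\le2^{-j/8}$, some fixed matching satisfies

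$$
\mathbb Ey_{j+1}\ge\mathbb Ey_j-2^{-j/8}.
$$

Use this matching at level $j$. It does not depend on $n$.

Choose $A$ large, $\gamma$ small, and then $C_0$ large, so that $\mathbb P(y_{j_0}=1)\ge3/4$ whatever the first $j_0$ matchings are, and so that $W+w\le1/\varepsilon$. Then $\mathbb Ey_m\ge1/2$. By (P), the average label $M(W)$ of a final group satisfies $\mathbb E_QM(W)^2\ge\mathbb Ey_m^2\ge1/4$.

*4) Alignment.* Label flips after time $W$ are independent of the selection. Hence a surviving group has

$$
\mathbb EM(W+w)^2\ge\frac{\theta^{2w}}{4e}\ge\frac{1-4\delta}{4e}\ge\mu.
$$

Condition 2 of Lemma 1 holds because $w\varepsilon\le\delta$. Lemma 1 and (7) give overlap at least $e^{-O(1/s)}$ at time $W+w$.

Repeat the cycle, keeping each estimate until the next one is ready. Since $\mathbb E[\boldsymbol g(t+u)\mid\text{labels and record up to }t]=\theta^u\boldsymbol g(t)$, waiting multiplies the overlap by at least $\theta^{1/\varepsilon}\ge e^{-4}$. □

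### D. Proof of Theorem 4

In this subsection put $s=d\lambda^2/\varepsilon$. We may assume that $s$ is below a small absolute constant, since otherwise the theorem holds by enlarging $C$. We reveal extra information to the estimator, after which all but an $e^{-\Omega(1/s)}$ fraction of the variables interact weakly.

*1) Reduction to segments.* View each label as being replaced by a fresh fair sign with probability $2\varepsilon$ at each transition. Extend the process to negative times, with no measurements there. Put $w=\lceil25/\varepsilon\rceil$ and $L=\lceil1/s\rceil$. Divide the last $Lw$ transitions before time $t$ into $L$ blocks of length $w$.

For each node and block, mark the transitions at which a replacement occurs. If there is none, mark one uniformly chosen transition. Reveal the marks, and all labels up to time $t-Lw$.

The marks cut the trajectories into $N\ge n$ *segments*, each carrying a constant sign $\sigma_u$. With probability $1-o(1)$ we have $N=O(nL)$. Each segment takes part in at most $2wd$ measurements.

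Given the marks, a mark that is alone in its block is artificial with probability

$$
\frac{1-2\varepsilon}{1-2\varepsilon+2\varepsilon w}\le\frac1{51},
$$

independently of the others. All other marks are real. The segment signs therefore have prior weight $\exp(\boldsymbol\sigma^T\boldsymbol K\boldsymbol\sigma/2)$, where $\boldsymbol K$ joins consecutive segments of a node and has absolute row sums at most $1/20$.

By (1), the measurements after time $t-Lw$ add a symmetric matrix $\boldsymbol W$ to $\boldsymbol K$. Its entry $W_{uv}$ is $\beta=\operatorname{artanh}\lambda\le2\lambda$ times the sum of the outcomes between segments $u$ and $v$. If $n_{uv}$ counts those measurements, then

$$
\beta^2\sum_vn_{uv}=O(s)\quad\text{for every }u. \tag{8}
$$

Put the initial segments in layer $0$. Put every other segment in layer $b$ if its opening mark lies in block $b$. Interactions then join only equal or adjacent layers, and the labels at time $t$ lie in layer $L$.

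*2) Removing the strongly interacting segments.* The next lemma adapts to adaptive designs the use of Grothendieck's inequality for pruning random matrices [24].

**Lemma 4.** *Let $\ell=\lfloor c_1/s\rfloor$ and $\alpha=4^{-\ell}$, where $c_1$ is a small absolute constant. With probability $1-o(1)$, uniformly over $t$ and strategies, there is a set $B$ of segments, determined by $\boldsymbol W$, such that*

$$
|B|\le\alpha N,\qquad \|\boldsymbol W_{B^c\times B^c}\|\le\frac1{20},\qquad \|\boldsymbol W\boldsymbol y\|_1\le\frac{\sqrt\alpha N}{50}
$$

*for every $\boldsymbol y\in[-1,1]^N$ supported on $B$.*

*Proof.* We first show that, with probability $1-o(1)$,

$$
\boldsymbol x^T\boldsymbol W\boldsymbol y\le\frac{\alpha N}{50}\quad\text{whenever } |x_u|,|y_u|\le z_u\le1 \text{ for all } u \text{ and } \|\boldsymbol z\|_2^2\le2\alpha N. \tag{9}
$$

Round each $z_u$ up to the set $\{1,2^{-1},\dots,2^{-\ell}\}$, so that $\|\boldsymbol z\|_2^2\le9\alpha N$. By bilinearity, it suffices to treat $|x_u|=|y_u|=z_u$.

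Condition on all labels and marks. Let $\tilde{\boldsymbol W}$ be obtained from $\boldsymbol W$ by centering each outcome. By (8), $\boldsymbol W-\tilde{\boldsymbol W}$ has absolute row sums $O(s)$, so it contributes $O(s)\alpha N$ to (9).

Each pair is chosen before its noise is drawn. Hoeffding's lemma and the exponential supermartingale therefore give, for fixed $\boldsymbol x,\boldsymbol y$ and $\zeta,H>0$,

$$
\mathbb P\Big(\boldsymbol x^T\tilde{\boldsymbol W}\boldsymbol y>\zeta\beta^2\sum_{u,v}n_{uv}x_u^2y_v^2+\frac H\zeta\Big)\le e^{-H}. \tag{10}
$$

This holds although the counts $n_{uv}$ are random.

Let $S_b=\{u:z_u=2^{-b}\}$ and $N_b=|S_0\cup\dots\cup S_b|$. Using subscripts for restrictions to these level sets,

$$
\boldsymbol x^T\tilde{\boldsymbol W}\boldsymbol y=\sum_{b=0}^{\ell}\boldsymbol x_{\le b}^T\tilde{\boldsymbol W}\boldsymbol y_b+\sum_{b=0}^{\ell}\boldsymbol y_{<b}^T\tilde{\boldsymbol W}\boldsymbol x_b.
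$$

For given $b$ and $N_b=j$, the number of choices of $(\boldsymbol x_{\le b},\boldsymbol y_{\le b})$ is at most

$$
\binom Nj\big(4(\ell+1)\big)^j\le e^{\alpha N}\big(4(\ell+1)/\alpha\big)^j\le2^{-j}e^{\alpha N+5\ell j}.
$$

Apply (10) to each term, with $\zeta=4^b\sqrt{\ell/s}$ and $H=2\alpha N+5\ell N_b$. The total failure probability is at most $4(\ell+1)e^{-\alpha N}$.

The sets $S_b$ are disjoint, and $\sum_b4^{-b}N_b\le\frac43\|\boldsymbol z\|_2^2$. Summing the resulting bounds and using (8) gives

$$
\boldsymbol x^T\tilde{\boldsymbol W}\boldsymbol y\le\sqrt{\ell/s}\cdot O(s)\|\boldsymbol z\|_2^2+\sqrt{s/\ell}\cdot O\big(\alpha N+\ell\|\boldsymbol z\|_2^2\big)=O(\sqrt{\ell s})\,\alpha N.
$$

This proves (9) when $c_1$ and $s$ are small.

To construct $B$, maintain a vector $\boldsymbol q\in[0,1]^N$, initially zero, and let $B=\{u:q_u=1\}$. While $\|\boldsymbol W_{B^c\times B^c}\|>1/20$ and $\sum_uq_u<\alpha N$, do the following. Take a unit vector $\boldsymbol v_k$ supported off $B$ with $|\boldsymbol v_k^T\boldsymbol W\boldsymbol v_k|>1/20$. Add $a_kv_k(u)^2$ to each $q_u$, with $a_k$ maximal subject to $q_u\le1$ and $\sum_uq_u\le\alpha N$. Every step except possibly the last enlarges $B$, so the process stops.

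Suppose it stops with $\sum_uq_u=\alpha N$. Then $\sum_ka_k|\boldsymbol v_k^T\boldsymbol W\boldsymbol v_k|>\alpha N/20$. This sum equals $\sum_{u,v}W_{uv}\,\boldsymbol f_u^T\boldsymbol f'_v$, where $\boldsymbol f_u=(\sqrt{a_k}\,v_k(u))_k$ and $\boldsymbol f'_u$ is the same vector with coordinate $k$ multiplied by the sign of $\boldsymbol v_k^T\boldsymbol W\boldsymbol v_k$. Both vectors have norm $\sqrt{q_u}$.

Grothendieck's inequality bounds such a sum by twice its maximum over scalars of the same absolute values. By (9) with $z_u=\sqrt{q_u}$, the sum is at most $\alpha N/25$, a contradiction. Hence the norm bound holds, and $|B|\le\sum_uq_u<\alpha N$.

For the last claim, apply (9) with $z_u=1$ on $B$, $z_u=\sqrt\alpha$ elsewhere, and $\boldsymbol x=\sqrt\alpha\,\operatorname{sign}(\boldsymbol W\boldsymbol y)$. □

*3) The remaining segments.* The following lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau [25].

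**Lemma 5.** *Consider signs with weight $\exp(\boldsymbol\sigma^T\boldsymbol U\boldsymbol\sigma/2+\boldsymbol h^T\boldsymbol\sigma)$, where $\boldsymbol U$ is symmetric, $\|\boldsymbol U\|\le1/10$, and $\boldsymbol h$ is arbitrary. Then $\operatorname{Cov}(\boldsymbol\sigma)\preceq\frac43\boldsymbol I$. Moreover, any two functions of disjoint sets of signs have correlation at most $1/4$.*

*Proof.* Put $\boldsymbol S=\boldsymbol U+\boldsymbol I/8$, so that $0\prec\boldsymbol S\preceq\boldsymbol I/4$. Given $\boldsymbol\sigma$, draw $\boldsymbol\phi\sim\mathcal N(\boldsymbol S\boldsymbol\sigma,\boldsymbol S)$. Given $\boldsymbol\phi$, the signs are independent with fields $\boldsymbol h+\boldsymbol\phi$.

The density of $\boldsymbol\phi$ is proportional to $\exp(-\boldsymbol\phi^T\boldsymbol S^{-1}\boldsymbol\phi/2)\prod_u\cosh(h_u+\phi_u)$. It is $3$-strongly log-concave, so it satisfies the Poincaré inequality with constant $1/3$. Together with Bessel's inequality, this gives for every $f(\boldsymbol\sigma)$

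$$
\operatorname{Var}\mathbb E[f\mid\boldsymbol\phi]\le\frac13\,\mathbb E\sum_u\operatorname{Cov}(f,\sigma_u\mid\boldsymbol\phi)^2\le\frac13\,\mathbb E\operatorname{Var}(f\mid\boldsymbol\phi).
$$

Taking $f$ linear proves the first claim. The inequality also gives $\operatorname{Var}\mathbb E[f\mid\boldsymbol\phi]\le\frac14\operatorname{Var}f$. Functions of disjoint sets are independent given $\boldsymbol\phi$, so Cauchy–Schwarz proves the second claim. □

Reveal the signs in $B$ as well. The unrevealed signs have a posterior of the form in Lemma 5, with $\boldsymbol U$ a principal submatrix of $\boldsymbol W+\boldsymbol K$. The field is $\boldsymbol h^0+\boldsymbol h^B$, where:

- $\boldsymbol h^0$ comes from the layer-$0$ segments outside $B$. It is supported on layer $1$, and $\|\boldsymbol h^0\|_2\le\sqrt n/10$.
- $\boldsymbol h^B$ comes from $B$. By Lemma 4, $\|\boldsymbol h^B\|_1\le\sqrt\alpha N/50+|B|/20\le\sqrt\alpha N$.

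Let $\boldsymbol m(\boldsymbol h)$ be the mean of the unrevealed signs under field $\boldsymbol h$, and let $\boldsymbol m_L(\boldsymbol h)$ be its restriction to layer $L$. The Jacobian of $\boldsymbol m$ is the covariance matrix, and $\boldsymbol m(\boldsymbol 0)=\boldsymbol 0$.

Under every field the layers form a Markov chain, along which maximal correlation is submultiplicative. By Lemma 5, the covariance block between layers $1$ and $L$ has norm at most $\frac43\,4^{1-L}$. Integrating from $\boldsymbol 0$ to $\boldsymbol h^0$ gives

$$
\|\boldsymbol m_L(\boldsymbol h^0)\|_2\le4^{-L}\sqrt n.
$$

Next, $\boldsymbol\Delta=\boldsymbol m(\boldsymbol h^0+\boldsymbol h^B)-\boldsymbol m(\boldsymbol h^0)$ equals $\bar{\boldsymbol C}\boldsymbol h^B$ for an averaged covariance matrix with $0\preceq\bar{\boldsymbol C}\preceq\frac43\boldsymbol I$. Since $\|\boldsymbol\Delta\|_\infty\le2$,

$$
\|\boldsymbol\Delta\|_2^2\le\tfrac43\,\boldsymbol\Delta^T\boldsymbol h^B\le\tfrac83\sqrt\alpha N.
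$$

Given everything revealed, every $\boldsymbol x\in\{\pm1\}^n$ therefore satisfies

$$
\mathbb E|\boldsymbol x^T\boldsymbol g(t)|\le|B|+\sqrt n\big(\|\boldsymbol m_L(\boldsymbol h^0)\|_2+\|\boldsymbol\Delta\|_2\big)+\sqrt{4n/3}.
$$

Using $N=O(nL)$, we obtain, uniformly in $t$,

$$
\mathsf O(t)\le O\big(L\alpha+4^{-L}+\sqrt L\,\alpha^{1/4}\big)+o(1)\le Ce^{-c/s}+o(1).\qquad\square
$$

### E. Proof of Theorem 6

The condition $(d-1)\lambda<1$ is equivalent to $\kappa<1$. The converse is then the argument of Section V-B with $t=1$ and $\chi_1=1$.

Suppose that $\kappa>1$. We must leave some nodes with a spare measurement. By Lemma 2 with $T=1$, for all large $k$ there is a simple $d$-regular graph $\Gamma$ on $d+1$ cells whose ferromagnet, with parameter $\lambda$, satisfies $\mathbb P(\max_a|M_a|<c)\le e^{-ck}$.

Fix $r$. Deleting at most $r$ edges changes probabilities by a factor of at most $((1+\lambda)/(1-\lambda))^r$. For large $k$, after any such deletion, (G) shows that the average of $G_{uv}$ over all ordered pairs is at least $c_2=c^2/(2(d+1)^2)$.

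Choose $r$ independent uniform edges $e_1,\dots,e_r$. They are vertex-disjoint with probability $1-o(1)$ as $k\to\infty$. Let $\boldsymbol G^-$ be the correlations after deleting all of them, and $\boldsymbol G^+$ those after deleting only $e_3,\dots,e_r$.

Random endpoints $u$ of $e_1$ and $v$ of $e_2$ are uniform vertices, independent of each other and of $\boldsymbol G^+$. Thus $\mathbb EG^+_{uv}\ge c_2$. When the edges are disjoint, two applications of (6) bound $G^+_{uv}$ by nine times the largest entry of $\boldsymbol G^-$ between $e_1$ and $e_2$. The average of these four entries therefore has expectation at least $c_2/36-o(1)$.

The same holds for every two of the chosen edges, and the four entries within one edge have average at least $1/2$. Hence there are $r$ disjoint edges whose $2r$ endpoints have an average label $M$ with $\langle M^2\rangle\ge c_2/40$ after the deletion. This constant does not depend on $r$.

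Choose $r$ large enough for Lemma 1 with $\mu=c_2/40$ and $w=1$, and then choose $k$. In the first round, measure disjoint copies of $\Gamma$ with these $r$ edges removed. A positive fraction of the copies return only $+1$, and in each of them the $2r$ endpoints have one measurement left. In the second round, apply Lemma 1 to these sets. Its edges join different copies, so no pair is measured twice. □

## VI. Conclusions

With feedback and a per-node budget, weak recovery in the dynamic binary CBM with ferromagnetic label memory is possible exactly when $\kappa\chi>1$. Selection followed by semidefinite programming attains this threshold. For Markov labels, it lies strictly beyond the Kesten–Stigum bound that limits all designs without feedback. In the slow-drift regime of Theorems 3 and 4, at fixed degree, the optimal overlap is exponentially small in the inverse signal-to-noise ratio.

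The constant in that exponent remains open. So do the thresholds for non-ferromagnetic memory and for more than two communities, and the critical case of Theorem 6.
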